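\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\su}{\overline{\sigma}}
\newcommand{\sd}{\underline{\sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Linear Speedup in Saddle-Point Escape\\
for Decentralized Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vlaski and Sayed showed that the diffusion strategy reaches approximately
second-order stationary points of a non-convex cost, and that its saddle-point
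escape time is inversely proportional to the number of agents. We give a short,
self-contained proof of both results. A single scalar recursion shows that a
visit to a strict saddle-point is followed by a lower cost and by a large
mean-square gradient. The first fact gives the escape time. By the second, the
ordinary first-order bound on the sum of squared gradients already limits the
time spent at saddle-points. The proof uses no auxiliary trajectory, stopping
time or continuity of the noise covariance. It also improves the iteration
bound from $O(\mu^{-3})$ to $O(\mu^{-2})$ for small step-sizes $\mu$.
\end{abstract}

\section{Introduction and Related Work}
Let $K$ agents be linked by a graph. Agent $k$ holds a cost
$J_k(w)=\E\,Q_k(w;x_k)$, $w\in\R^M$, and can estimate its gradient from samples
of the data $x_k$. In the diffusion strategy, every agent takes a stochastic
gradient step and then averages over its neighborhood:
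\begin{equation}\label{eq:diffusion}
  \phi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1}),\qquad
  w_{k,i}=\sum_{\ell=1}^K a_{\ell k}\,\phi_{\ell,i}.
\end{equation}
The matrix $A=[a_{\ell k}]$ is non-negative, its columns add up to one, and its
graph is strongly connected with at least one self-loop. By the
Perron--Frobenius theorem, there is a positive vector $p$ with $Ap=p$ and
$\one^\T p=1$, and $A-p\one^\T$ has spectral radius less than one. The network
seeks to minimize $J\triangleq\sum_k p_kJ_k$. Since $Ap=p$, the centroid
$w_{c,i}\triangleq\sum_k p_kw_{k,i}$ satisfies
\begin{equation}\label{eq:centroid}
  w_{c,i+1}=w_{c,i}-\mu\,(g_i+d_i+s_{i+1}),
\end{equation}
where, with
$s_{k,i}\triangleq\widehat{\nabla J}_k(w_{k,i-1})-\nabla J_k(w_{k,i-1})$,
\[
  g_i\triangleq\nabla J(w_{c,i}),\qquad
  d_i\triangleq\sum_k p_k\bigl(\nabla J_k(w_{k,i})-\nabla J_k(w_{c,i})\bigr),
  \qquad s_i\triangleq\sum_k p_ks_{k,i}.
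\]

The main theorem of Vlaski and Sayed~\cite[Theorem~4]{VS} concerns costs
bounded below by $J^o$ and sufficiently small $\mu$. It states that, with
probability $1-\pi$, the centroid has squared gradient norm $O(\mu\su^2)$ and
no Hessian eigenvalue below $-\tau$ at some time
\begin{equation}\label{eq:old}
  i^o\le\frac{2\,(J(w_{c,0})-J^o)}{\mu^2\delta\,\su^2\pi}\;i^s,
  \qquad\text{where}\quad
  i^s=\frac{\log(2M\su^2/\sd^2+1)}{O(\mu\tau)}.
\end{equation}
Here $\delta$ is the Lipschitz constant of the gradients, and $\su^2$ and
$\sd^2$ are the upper and lower noise levels in~\eqref{eq:levels}. The factor
$i^s$ is the time needed to descend from a strict
saddle-point~\cite[Theorem~3]{VS}. Once the step-size is normalized, it decays
like $1/K$~\cite[Theorem~5]{VS}. The proofs in~\cite{VS} are obtained by
adapting the two-part work~\cite{P1,P2}.

We prove these three statements from first principles, with one assumption
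fewer and without the factor $i^s$ in the bound on $i^o$. Two observations make
the proof short.
\begin{enumerate}
\item A scalar quadratic $q(z)=\gamma z+\frac{\lambda}{2}z^2$ satisfies
$q'(z)^2\ge2\lambda q(z)$ \emph{for either sign of $\lambda$}. One recursion,
run on the true iterates, therefore covers the stable, flat and unstable
directions at a saddle-point.
\item For $\lambda<0$, the same inequality turns a drop in $q$ into a large
slope. A saddle-point now thus forces a large gradient later. The first-order
analysis shows that large gradients are rare, so saddle-points are rare too.
\end{enumerate}

\subsection{Related Works}
The closest proof is that of~\cite{P1,P2}, which is specialized to one agent
in~\cite{single} and surveyed in~\cite{survey}. Following Ge et al.~\cite{Ge},
it runs a second trajectory on a quadratic model of the cost. It controls the
two trajectories by five deviation bounds, and freezes the noise covariance by
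means of a continuity assumption. It then combines a one-step descent relation
with an $i^s$-step descent relation, which brings the factor $i^s$
into~\eqref{eq:old}. We retain from these works the
decomposition~\eqref{eq:centroid}, the contraction of the network disagreement,
and the Taylor expansion over $O(1/\mu)$ iterations, for which one deviation
bound suffices. The remaining steps are replaced by the two observations above.

For centralized recursions, Daneshmand et al.~\cite{Dan}, Jin et al.~\cite{Jin}
and Fang et al.~\cite{Fang} obtain rates that are polynomial in the problem
parameters. They require bounded or sub-Gaussian noise, together with
alternating step-sizes, injected Gaussian noise or a dispersion condition,
respectively, so their results do not cover~\cite{VS}. Our second observation
is related to their method of playing growth in the unstable direction against
a bound on the distance traveled. An iteration count of order $\mu^{-2}$, up to
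logarithms, appears for bounded noise already in~\cite{Ge}.

The other ingredients are classical. The first-order bound, and its use at a
randomly drawn iteration, are due to Ghadimi and Lan~\cite{GL};
see~\cite{Lian} for networks. For $\lambda>0$, the inequality
$q'^2\ge2\lambda q$ and the resulting recursion are those of the
Polyak--{\L}ojasiewicz analysis~\cite{Polyak,KNS}. Following an unstable
coordinate to rule out saddle-points goes back at least to Pemantle~\cite{Pem},
and a recent submartingale argument of this type, for injected noise, appears
in~\cite{RS}. The contribution here is the use of the scalar inequality for
both signs, and the resulting reduction of the second-order guarantee to the
first-order bound.

\section{Modeling Conditions}
The initial iterates are deterministic and need not agree. We write $\cF_i$ for
the $\sigma$-field generated by all iterates up to time $i$, and $\E_i$ for
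expectation conditioned on $\cF_i$. The following conditions from~\cite{VS} are
in force throughout.

\begin{assumption}[\textbf{Smoothness}]\label{as:smooth}
Every $J_k$ is twice differentiable, with $\delta$-Lipschitz gradient and
$\rho$-Lipschitz Hessian, where $\delta,\rho>0$. Moreover,
$\|\nabla J_k(w)-\nabla J_\ell(w)\|\le G$ for all $k$, $\ell$ and $w$.
\end{assumption}

\begin{assumption}[\textbf{Gradient noise process}]\label{as:noise}
For all $i$, $k$ and $\ell\ne k$,
\[
  \E_{i-1}s_{k,i}=0,\qquad \E_{i-1}\|s_{k,i}\|^4\le\sigma_k^4,\qquad
  \E_{i-1}s_{k,i}s_{\ell,i}^\T=0.
\]
\end{assumption}

\begin{assumption}[\textbf{Gradient noise lower bound}]\label{as:lower}
For all $i$ and $k$, we have
$\E_{i-1}s_{k,i}s_{k,i}^\T\ge\sigma_{\ell,k}^2I$, where the constants
$\sigma_{\ell,k}$ are not all zero.
\end{assumption}

\noindent The Lipschitz condition on the covariances,
\cite[Assumption~3]{VS}, is not needed.

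For a random vector $X$, let $|X|_m\triangleq(\E\|X\|^m)^{1/m}$. Gradients grow
at most linearly, so all iterates have finite fourth moments. The step-size is
always taken sufficiently small, and in particular $\mu\delta\le1/12$.
Constants in $O(\cdot)$ may depend on the problem, the network, the
initialization, and the parameters $\tau$, $\pi$ and $T$ below. They never
depend on $\mu$ or on a time index.

\section{Convergence Analysis}
\subsection{Noise Variance Relations}
The noise levels seen by the centroid are
\begin{equation}\label{eq:levels}
  \su^2\triangleq\sum_k p_k^2\sigma_k^2,\qquad
  \sd^2\triangleq\sum_k p_k^2\sigma_{\ell,k}^2.
\end{equation}

\begin{lemma}[\textbf{Variance bounds}]\label{lem:noise}
We have $\E_is_{i+1}=0$, and
\[
  \E_i\|s_{i+1}\|^2\le\su^2,\qquad
  \sd^2I\le\E_is_{i+1}s_{i+1}^\T\le\su^2I,\qquad
  |s_{i+1}+\dots+s_{i+j}|_4\le2\sqrt j\,\max_k\sigma_k.
\]
\end{lemma}
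\begin{proof}
Cross terms between agents vanish, so
$\E_is_{i+1}s_{i+1}^\T=\sum_kp_k^2\,\E_is_{k,i+1}s_{k,i+1}^\T$. This matrix is
at least $\sd^2I$ and has trace at most $\su^2$. For the last bound, note that
$s_t$ is $\cF_t$-measurable by~\eqref{eq:centroid}. If $S$ is a partial sum and
$s$ is the next term, then
\[
  \|S+s\|^4\le\|S\|^4+4\|S\|^2S^\T s+8\|S\|^2\|s\|^2+3\|s\|^4.
\]
The second term has mean zero, so Cauchy--Schwarz gives
$|S+s|_4^2\le|S|_4^2+4|s|_4^2$. Iterate, using $|s|_4\le\max_k\sigma_k$.
\end{proof}

\subsection{Space Decomposition}
We use the sets of~\cite{VS}, with the same constants.

\begin{definition}[\textbf{Sets}]\label{def:sets}
Fix $\tau>0$ and $0<\pi<1$. Let $c_1\triangleq\frac12(1-2\mu\delta)$,
$c_2\triangleq\frac12\delta\su^2$, and
\begin{align*}
  \cG&\triangleq\Bigl\{w:\|\nabla J(w)\|^2\ge
       \mu\frac{c_2}{c_1}\Bigl(1+\frac1\pi\Bigr)\Bigr\},\\
  \cH&\triangleq\{w\notin\cG:\lambda_{\min}(\nabla^2J(w))\le-\tau\},\\
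  \cM&\triangleq\{w\notin\cG:\lambda_{\min}(\nabla^2J(w))>-\tau\}.
\end{align*}
The probabilities that $w_{c,i}$ lies in these sets are denoted by
$\pi_i^{\cG}$, $\pi_i^{\cH}$ and $\pi_i^{\cM}$.
\end{definition}

\noindent The sets partition $\R^M$ into points with a large gradient,
approximate strict saddle-points, and approximately second-order stationary
points.

\subsection{Performance Guarantees}
The theorems are numbered as in~\cite{VS}. The first two are standard auxiliary
estimates, which we prove in the form needed later.

\begin{theorem}[\textbf{Network disagreement}]\label{th:network}
There is $\theta\in(0,1)$, depending only on $A$, such that
$|d_i|_4=O(\mu+\theta^i)$ for all $i\ge0$.
\end{theorem}
\begin{proof}
Let $B\triangleq(A^\T-\one p^\T)\otimes I$ and
$D_i\triangleq\mathrm{col}_k\{w_{k,i}-w_{c,i}\}$. Since $B$ annihilates vectors
whose $K$ blocks are equal, \eqref{eq:diffusion} gives
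\[
  D_{i+1}=B\bigl(D_i-\mu\,\mathrm{col}_k
  \{\nabla J_k(w_{k,i})-g_i+s_{k,i+1}\}\bigr).
\]
By Assumption~\ref{as:smooth},
$\|\nabla J_k(w_{k,i})-g_i\|\le\delta\|D_i\|+G$. Pick $\theta_0<1$ larger than
the spectral radius of $B$. The norm
$\|x\|_*\triangleq\sum_{t\ge0}\theta_0^{-t}\|B^tx\|$ is equivalent to the
Euclidean norm and satisfies $\|Bx\|_*\le\theta_0\|x\|_*$. Hence
$\alpha_i\triangleq(\E\|D_i\|_*^4)^{1/4}$ obeys
$\alpha_{i+1}\le(\theta_0+O(\mu))\alpha_i+O(\mu)$. For small $\mu$ the factor
is at most $\theta\triangleq(1+\theta_0)/2$, so $\alpha_i=O(\mu+\theta^i)$.
Finally, $\|d_i\|\le\delta\|D_i\|$.
\end{proof}

\begin{theorem}[\textbf{First-order bound}]\label{th:first}
Suppose $J\ge J^o$, and let $\Delta\triangleq J(w_{c,0})-J^o$. For every $N$,
\begin{equation}\label{eq:first}
  \sum_{i<N}\E\|g_i\|^2\le
  \frac32\Bigl(\frac\Delta\mu+N\mu c_2\Bigr)+O(1+N\mu^2).
\end{equation}
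\end{theorem}
\begin{proof}
Since $\nabla J$ is $\delta$-Lipschitz, \eqref{eq:centroid} and
Lemma~\ref{lem:noise} give
\begin{align*}
  \E_iJ(w_{c,i+1})-J(w_{c,i})
  &\le-\mu g_i^\T(g_i+d_i)+\tfrac12\mu^2\delta\|g_i+d_i\|^2+\mu^2c_2\\
  &\le-\tfrac23\mu\|g_i\|^2+2\mu\|d_i\|^2+\mu^2c_2,
\end{align*}
where we used $-g_i^\T d_i\le\frac14\|g_i\|^2+\|d_i\|^2$ and
$\mu\delta\le\frac1{12}$. Take expectations, sum over $i<N$, and apply
Theorem~\ref{th:network}.
\end{proof}

We now examine the iterations that follow a visit to $\cH$. Fix a time $i\ge0$
and a horizon $T>0$ that does not depend on $\mu$. Put
\[
  n\triangleq\lceil T/\mu\rceil,\qquad
  H\triangleq\nabla^2J(w_{c,i}),\qquad
  u_j\triangleq w_{c,i+j}-w_{c,i}.
\]
Over this horizon,
\begin{equation}\label{eq:horizon}
  (1+2\mu\delta)^n=O(1),\qquad \sum_{j<n}(\mu+\theta^j)=O(1).
\end{equation}
The next two lemmas are statements on the event $\{w_{c,i}\in\cH\}$, whose
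indicator we denote by $\chi$. We write $X=O_m(\epsilon)$ when
$|\chi X|_m=O(\epsilon)$. Since $\chi$ is $\cF_i$-measurable, such bounds are
preserved by $\E_i$.

\begin{lemma}[\textbf{Local expansion}]\label{lem:local}
For $0\le j\le n$, we have $u_j=O_4(\sqrt\mu)$ and
\begin{align}
  g_{i+j}&=g_i+Hu_j+O_2(\mu),\label{eq:taylor-g}\\
  J(w_{c,i+j})-J(w_{c,i})
    &=g_i^\T u_j+\tfrac12u_j^\T Hu_j+O_1(\mu^{3/2}).\label{eq:taylor-J}
\end{align}
\end{lemma}
\begin{proof}
On the event, $\|g_i\|=O(\sqrt\mu)$, so
$\|g_{i+t}\|\le O(\sqrt\mu)+\delta\|u_t\|$. Sum~\eqref{eq:centroid} over $j$
steps. The noise contributes $O_4(\sqrt\mu)$ by Lemma~\ref{lem:noise}, and the
disagreement contributes $O_4(\mu)$ by Theorem~\ref{th:network}
and~\eqref{eq:horizon}. Thus
\[
  |\chi u_j|_4\le O(\sqrt\mu)+\mu\delta\sum_{t<j}|\chi u_t|_4,
\]
and induction gives
$|\chi u_j|_4\le O(\sqrt\mu)(1+\mu\delta)^j=O(\sqrt\mu)$. The two Taylor
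remainders are at most $\frac\rho2\|u_j\|^2$ and $\frac\rho6\|u_j\|^3$.
\end{proof}

\begin{lemma}[\textbf{Lower cost and larger gradient}]\label{lem:key}
With $L\triangleq\sd^2(e^{3\tau T/2}-1)$,
\begin{align}
  \E_iJ(w_{c,i+n})-J(w_{c,i})
    &\le\tfrac14\mu\,(M\su^2-L)+O_1(\mu^{3/2}),\label{eq:cost}\\
  \E_i\|g_{i+n}\|^2&\ge\tfrac12\mu\tau L+O_1(\mu^{3/2}).\label{eq:gradient}
\end{align}
\end{lemma}
\begin{proof}
Choose an $\cF_i$-measurable orthonormal eigenbasis of $H$. Let $v$ be one of
its vectors, with eigenvalue $\lambda\in[-\delta,\delta]$. With
$\gamma\triangleq v^\T g_i$ and $z_j\triangleq v^\T u_j$, the value and slope
of the Taylor polynomial along $v$ are
\[
  q_j\triangleq\gamma z_j+\tfrac12\lambda z_j^2,\qquad
  y_j\triangleq\gamma+\lambda z_j=v^\T(g_i+Hu_j).
\]
Whatever the sign of $\lambda$,
\begin{equation}\label{eq:PL}
  y_j^2=\gamma^2+2\lambda q_j\ge2\lambda q_j.
\end{equation}
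By~\eqref{eq:centroid}, $z_{j+1}-z_j=-\mu(y_j+e_j+v^\T s_{i+j+1})$, where
$e_j\triangleq v^\T(g_{i+j}+d_{i+j})-y_j$ is $\cF_{i+j}$-measurable. Expanding
the quadratic gives the identity
\begin{equation}\label{eq:step}
  \E_{i+j}\,q_{j+1}
  =q_j-\mu y_j^2+\tfrac12\mu^2\lambda\,\E_{i+j}(v^\T s_{i+j+1})^2+r_j,
\end{equation}
with $r_j\triangleq-\mu y_je_j+\frac12\mu^2\lambda(y_j+e_j)^2$.
Lemma~\ref{lem:local} and Theorem~\ref{th:network} give $y_j=O_2(\sqrt\mu)$ and
$e_j=O_2(\mu+\theta^j)$. Hence $r_j=O_1(\mu^{3/2}(\mu+\theta^j))$ by
Cauchy--Schwarz.

Set $\nu\triangleq\su^2$ if $\lambda\ge0$, and $\nu\triangleq\sd^2$ if
$\lambda<0$. Inserting~\eqref{eq:PL} and Lemma~\ref{lem:noise}
into~\eqref{eq:step}, we find
\[
  \E_iq_{j+1}\le(1-2\mu\lambda)\,\E_iq_j+\tfrac12\mu^2\lambda\nu+\E_ir_j,
  \qquad q_0=0.
\]
Since $0<1-2\mu\lambda\le1+2\mu\delta$, we may iterate, and
\eqref{eq:horizon} bounds the accumulated remainders:
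\begin{equation}\label{eq:scalar}
  \E_iq_n\le\tfrac14\mu\nu\bigl(1-(1-2\mu\lambda)^n\bigr)+O_1(\mu^{3/2}).
\end{equation}
The leading term is at most $\mu\su^2/4$ for every eigenvalue. For the smallest
eigenvalue it is at most $-\mu L/4$, because then $\lambda\le-\tau$, and
$1+2\mu\tau\ge e^{3\mu\tau/2}$ for small $\mu$.

The sum of $q_n$ over the eigenbasis is $g_i^\T u_n+\frac12u_n^\T Hu_n$, so
\eqref{eq:taylor-J} yields~\eqref{eq:cost}. Next, take $\lambda$ to be the
smallest eigenvalue. By~\eqref{eq:taylor-g} and~\eqref{eq:PL},
\[
  \|g_{i+n}\|^2\ge(v^\T g_{i+n})^2=y_n^2+O_1(\mu^{3/2})
  \ge2\lambda q_n+O_1(\mu^{3/2}).
\]
Apply $\E_i$, and use $\E_iq_n\le-\mu L/4+O_1(\mu^{3/2})$ with
$-\delta\le\lambda\le-\tau$. This gives~\eqref{eq:gradient}.
\end{proof}

The bound on the cost gives the escape time.

\begin{theorem}[\textbf{Descent through strict saddle-points}]\label{th:escape}
Let
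\begin{equation}\label{eq:is}
  i^s\triangleq
  \Bigl\lceil\frac{\log(2M\su^2/\sd^2+1)}{\mu\tau}\Bigr\rceil.
\end{equation}
At every time $i\ge0$ with $\pi_i^{\cH}\ne0$,
\[
  \E\{J(w_{c,i+i^s})\mid w_{c,i}\in\cH\}
  \le\E\{J(w_{c,i})\mid w_{c,i}\in\cH\}
  -\frac\mu2M\su^2+\frac{O(\mu^{3/2})}{\pi_i^{\cH}}.
\]
\end{theorem}
\begin{proof}
Take $T=\tau^{-1}\log(2M\su^2/\sd^2+1)$, so that $n=i^s$. From
$(1+x)^{3/2}\ge1+\frac32x$ we get $L\ge3M\su^2$. Multiply~\eqref{eq:cost} by
$\chi$, take expectations, and divide by $\pi_i^{\cH}$.
\end{proof}

The bound on the gradient gives the main theorem.

\begin{theorem}[\textbf{Second-order guarantee}]\label{th:main}
Suppose $J\ge J^o$. For all sufficiently small $\mu$, there is a deterministic
time
\begin{equation}\label{eq:main}
  i^o\le\frac{2\,(J(w_{c,0})-J^o)}{\mu^2\delta\,\su^2\pi}
\end{equation}
such that, with probability at least $1-\pi$, we have $w_{c,i^o}\in\cM$, that
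is,
\[
  \|\nabla J(w_{c,i^o})\|^2<
  \frac{\mu\delta\su^2}{1-2\mu\delta}\Bigl(1+\frac1\pi\Bigr)
  \qquad\text{and}\qquad
  \lambda_{\min}(\nabla^2J(w_{c,i^o}))>-\tau.
\]
\end{theorem}
\begin{proof}
If $\Delta=0$, then $w_{c,0}$ is a global minimizer and $i^o=0$ works. Suppose
$\Delta>0$. Let $b\triangleq2c_2(1+1/\pi)$, so that $\|\nabla J\|^2\ge\mu b$ on
$\cG$. Choose $T$ such that $\tau L/2=4b$; this choice does not involve $\mu$.
Markov's inequality, and the expectation of~\eqref{eq:gradient} multiplied by
$\chi$, give for every $i$
\begin{equation}\label{eq:charge}
  \pi_i^{\cG}\le\frac{\E\|g_i\|^2}{\mu b},\qquad
  \pi_i^{\cH}\le\frac{\E\|g_{i+n}\|^2}{4\mu b}+O(\sqrt\mu).
\end{equation}
Let $N\triangleq\lceil\Delta/(\mu^2c_2\pi)\rceil$. Then
$\Delta/\mu\le N\mu c_2\pi$, and both $1/(N\mu)$ and $n/N$ are $O(\mu)$.
Theorem~\ref{th:first} therefore gives
\[
  \frac1{N\mu}\sum_{i<N+n}\E\|g_i\|^2
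  \le\frac32c_2(1+\pi)+O(\mu)=\frac34b\pi+O(\mu).
\]
Averaging~\eqref{eq:charge} over $i<N$, we conclude that for small $\mu$
\begin{equation}\label{eq:average}
  \frac1N\sum_{i<N}\bigl(\pi_i^{\cG}+\pi_i^{\cH}\bigr)
  \le\Bigl(1+\frac14\Bigr)\frac34\,\pi+O(\sqrt\mu)
  =\frac{15}{16}\,\pi+O(\sqrt\mu)\le\pi.
\end{equation}
Hence $\pi_{i^o}^{\cM}\ge1-\pi$ for some $i^o\le N-1<\Delta/(\mu^2c_2\pi)$,
which is~\eqref{eq:main}.
\end{proof}

\section{Comparative Analysis}
\subsection{Relation to the Original Guarantees}
Since $i^s\ge1$, the bound~\eqref{eq:main} implies~\eqref{eq:old}, for the same
set $\cM$ and the same probability. By~\eqref{eq:average}, the guarantee also
holds at an iteration drawn uniformly from $\{0,\dots,N-1\}$.
Theorem~\ref{th:escape} is \cite[Theorem~3]{VS}, with the unspecified terms
$O(\mu\tau)$ and $o(\mu)$ replaced by $\mu\tau$ and $O(\mu^{3/2})$.

As in~\cite{VS}, these are statements about a fixed problem and a small
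step-size. Although $\tau$, $M$, $\sd$ and the mixing rate of $A$ are absent
from~\eqref{eq:main}, they affect how small $\mu$ must be. We do not claim that
this dependence is polynomial.

The gap $\Delta$ affects the admissible step-size only through the relation
$1/(N\mu)=O(\mu)$. For the weaker bound~\eqref{eq:old}, this dependence can be
removed. Indeed, if $w_{c,0}\in\cM$ there is nothing to prove. Otherwise, one
step along the negative gradient or a direction of negative curvature shows
that $\Delta\ge\min\{\mu b/(2\delta),\,2\tau^3/(3\rho^2)\}$. The same proof
then applies, uniformly in $\Delta$, with
$N=\lceil i^s\Delta/(\mu^2c_2\pi)\rceil$.

\subsection{Step-Size Normalization}
To compare networks at equal accuracy, we follow~\cite{VS} and
run~\eqref{eq:diffusion} with step-size $\mu'\triangleq\mu/\su^2$. The leading
decrease in Theorem~\ref{th:escape} becomes $\mu M/2$, and the squared gradient
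norm in Theorem~\ref{th:main} is below $\frac65\mu\delta(1+1/\pi)$. Neither
quantity depends on the network. The iteration counts become
\begin{equation}\label{eq:normalized}
  i^s=\Bigl\lceil\frac{\log(2M\su^2/\sd^2+1)}{\mu\tau}\,\su^2\Bigr\rceil,
  \qquad i^o\le\frac{2\Delta}{\mu^2\delta\pi}\,\su^2.
\end{equation}

\subsection{Linear Speedup Using Symmetric Combination Weights}
\begin{theorem}[\textbf{Linear speedup}]\label{th:speedup}
Suppose that $A=A^\T$, and that $\sigma_k=\sigma$ and
$\sigma_{\ell,k}=\sigma_\ell$ for all $k$. With the normalized step-size,
\[
  i^s=\Bigl\lceil\frac{\log(2M\sigma^2/\sigma_\ell^2+1)}{\mu\tau}\cdot
      \frac{\sigma^2}{K}\Bigr\rceil,\qquad
  i^o\le\frac{2\Delta}{\mu^2\delta\pi}\cdot\frac{\sigma^2}{K}.
\]
In particular, the escape time is of order $1/(\mu\tau K)$.
\end{theorem}
\begin{proof}
Symmetry gives $A\one=\one$, so $p_k=1/K$. Substitute $\su^2=\sigma^2/K$ and
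$\sd^2=\sigma_\ell^2/K$ into~\eqref{eq:normalized}.
\end{proof}

\subsection{Asymmetric Combination Weights}
The conclusion of~\cite{VS} for agents with unequal noise levels also carries
over. If the ratio $\sigma_k/\sigma_{\ell,k}$ is common to all agents, the
logarithm in~\eqref{eq:normalized} does not depend on $p$, so the escape time
is minimized by minimizing $\su^2$. Cauchy--Schwarz gives
$\su^2\ge(\sum_k\sigma_k^{-2})^{-1}$, with equality for
$p_k\propto\sigma_k^{-2}$. On an undirected graph, this vector is produced by
the Hastings rule~\cite{Sayed}
\[
  a_{\ell k}=\frac{\sigma_k^2}{\max\{n_k\sigma_k^2,\,n_\ell\sigma_\ell^2\}}
  \quad\text{for neighbors }\ell\ne k,\qquad
  a_{kk}=1-\sum_{\ell\ne k}a_{\ell k},
\]
where $n_k$ counts agent $k$ and its neighbors, and $\sigma_\ell$ now denotes
the noise level of agent $\ell$. Indeed, $a_{\ell k}\sigma_k^{-2}$ is symmetric
in $k$ and $\ell$, which implies $Ap=p$.

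\end{document}
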